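# A sharp barrier for concave penalized linear discriminant analysis with sub-Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave penalized least squares is known to recover the oracle direction vector of sparse linear discriminant analysis when the number $q$ of signal variables is $o(n^{1/3})$ and the smallest signal dominates $q\sqrt{\log p/n}$. We determine how far these requirements can be relaxed for sub-Gaussian classes. We assume $p\ge n$, $q\log p=o(n)$, bounded variances, a fixed concavity parameter, and class probabilities and covariance eigenvalues bounded away from zero. A signal of order $\sqrt{\log p/n}+\tau/n$ suffices, where $\tau$ is the standard deviation of the squared Mahalanobis radius of the signal variables, and neither term can be removed. The second term is negligible for normal classes with a common covariance, but it can be of order $q/n$ in general. Consequently, signals of the largest possible order guarantee the oracle property for $q=o(n^{2/3})$ and no further. For $q\ge n^{2/3}$, we construct a model with such signals, uncorrelated inputs and Fisher's rule as the Bayes rule, in which, with probability tending to one, no local minimizer has the correct support at any tuning parameter. This barrier is not information-theoretic. If the eigenvalues are also bounded above and $q\log p\log n=o(n)$, a polynomial-time method selects correctly at the minimax level $\sqrt{\log p/n}$.

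Keywords: concave penalties, linear discriminant analysis, oracle property, lower bound, leverage, minimax variable selection

## 1. Introduction

Fisher's Linear Discriminant Analysis (LDA) can be computed by regressing the class label on the inputs, whatever their distribution. Mai *et al.* (2012) used this fact to select variables with the LASSO, and Kwon *et al.* (2024) replaced the LASSO by concave penalties such as the SCAD (Fan and Li, 2001) and the MCP (Zhang, 2010). For normal classes with a common covariance, they proved that the oracle least squares estimator is the only local minimizer with at most $\kappa$ nonzero entries. Their theorem requires
$$m_{\mathcal S}\gg\lambda\gg q\sqrt{\log p/n}\quad\text{and}\quad\kappa^3\log p=o(n),$$
where $m_{\mathcal S}$ is the smallest signal and $\lambda$ is the tuning parameter. This forces $q=o(n^{1/3})$. They observed that linear regression needs much less, and attributed the difference to the random design. Their proof uses normality only through concentration of sample means and covariances, so it is natural to ask for the true limit over sub-Gaussian classes.

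Sharper rates are known under exact models. Kolar and Liu (2015) obtained the scaling $n\gtrsim q\log p$ for the LASSO under common-covariance normality and an irrepresentable condition. They also showed that every method needs a signal of order $\sqrt{\log p/n}$. For correctly specified linear regression, concave penalties attain that order (Zhang, 2010; Zhang and Zhang, 2012; Loh and Wainwright, 2017). The lower bound of Zhang *et al.* (2017) for separable penalties concerns prediction with ill-conditioned fixed designs.

The regression of a binary label is generally misspecified, and least squares on $q$ inputs can then have a bias of order $q/n$ (Mammen, 1993; Chang *et al.*, 2023; Lin *et al.*, 2024). The closest work is Chang *et al.* (2023), whose Remark 2 bounds the leading bias term through the variance of the squared Mahalanobis radius. The expansions in the last two papers are accurate at the root-$n$ scale when $q=o(n^{2/3})$, up to logarithms, and they do not treat variable selection.

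In this study, we show that this bias decides whether penalized LDA selects correctly. Under conditions (A1) and (A2) below, which include sub-Gaussian inputs and $q\log p=o(n)$, we obtain three results.

- We locate the oracle estimator and its gradient to within $O(\sqrt{\log p/n})$ over this whole range of $q$. The oracle property follows under $m_{\mathcal S}\gg\lambda\gg\sqrt{\log p/n}+\tau/n$ and $\kappa\log p=o(n)$.
- We prove that $\tau/n$ cannot be removed. When $q\ge n^{2/3}$, every local minimizer can have the wrong support although the signals have the largest possible order. The LASSO then fails to recover the signs, and best subset selection fails too.
- With a bounded spectrum and $q\log p\log n=o(n)$, we give a polynomial-time method that needs only a signal of order $\sqrt{\log p/n}$.

Section 2 sets up the problem, and Section 3 gives the upper and lower bounds. Section 4 presents the optimal method, Section 5 concludes, and the Appendix contains the proofs.

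## 2. Sparse linear discriminant analysis

### 2.1. Fisher's direction

Let $(x_i,c_i)$, $i\le n$, be independent copies of $(X,C)\in\mathbb R^p\times\{0,1\}$, whose law may depend on $n$. Class $c$ has probability $\pi_c$, mean $\mu_c$ and covariance $\Sigma_c$. All our procedures are translation invariant, so we take $\mathbf EX=0$. Put
$$\Omega=\mathrm{Cov}(X),\qquad\theta=\mu_1-\mu_0,\qquad\beta^*=\Omega^{-1}\theta.$$
The vector $\beta^*$ is a positive multiple of Fisher's direction $(\pi_0\Sigma_0+\pi_1\Sigma_1)^{-1}\theta$ whenever the latter exists. It is also the population least squares coefficient of $Y=(C-\pi_1)/(\pi_0\pi_1)$ on $X$. Let $\mathcal S$ be its support, $\mathcal N=\mathcal S^c$, $q=|\mathcal S|\ge1$ and $m_{\mathcal S}=\min_{j\in\mathcal S}|\beta_j^*|$.

### 2.2. Concave penalized estimation

Let $\hat\theta$ be the difference of the sample class means, and let $\hat\Omega=Z^TZ/n$ for the centered design matrix $Z$. The criterion is
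$$L_\lambda(\beta)=\beta^T\hat\Omega\beta/2-\hat\theta^T\beta+\sum_{j\le p}J_\lambda(|\beta_j|).$$
Fix $a>0$. We allow every penalty that satisfies the following condition.

**(J)** $J_\lambda(t)=\int_0^tJ_\lambda'(s)\,ds$, where $J'_\lambda$ is non-increasing and $(\lambda-t/a)_+\le J_\lambda'(t)\le\lambda I(t\le a\lambda)$.

This contains the class of Kwon *et al.* (2024) and the capped penalty $\lambda\min\{t,a\lambda\}$. Let $\Xi_\lambda$ be the set of local minimizers of $L_\lambda$, and let $\Xi_\lambda^\kappa$ consist of those with at most $\kappa$ nonzero entries. The oracle estimator is given by $\hat\beta^{\rm OR}_{\mathcal S}=\hat\Omega_{\mathcal{SS}}^{-1}\hat\theta_{\mathcal S}$ and $\hat\beta^{\rm OR}_{\mathcal N}=0$. By the *oracle property* we mean that $\mathbf P(\Xi_\lambda^\kappa=\{\hat\beta^{\rm OR}\})\to1$.

## 3. Limits of concave penalized linear discriminant analysis

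### 3.1. Optimality conditions

Let $\hat g(\beta)=\hat\theta-\hat\Omega\beta$. Taking one-sided derivatives along the coordinates shows that every $\beta\in\Xi_\lambda$ satisfies
$$\|\hat g(\beta)\|_\infty\le\lambda,\qquad(\lambda-|\beta_j|/a)_+\le\mathrm{sign}(\beta_j)\,\hat g_j(\beta)\le\lambda I(|\beta_j|\le a\lambda)\quad\text{if }\beta_j\ne0.\tag{3.1}$$
Write $\hat g^{\rm OR}=\hat g(\hat\beta^{\rm OR})$ and $\hat m=\min_{j\in\mathcal S}|\hat\beta_j^{\rm OR}|$. The next lemma is essentially due to Kim and Kwon (2012), and we prove it for completeness.

**Lemma 1.** *Suppose that $\hat\Omega_{\mathcal{SS}}$ is invertible.*

*(a) If $\|\hat g^{\rm OR}\|_\infty<\lambda<\hat m/a$, then $\hat\beta^{\rm OR}\in\Xi_\lambda$. Conversely, if $\hat\beta^{\rm OR}\in\Xi_\lambda$ and $\hat m>0$, then $\|\hat g^{\rm OR}\|_\infty\le\lambda\le\hat m/a$.*

*(b) Let $\kappa\ge q$, and let the smallest eigenvalue of $\hat\Omega_{\mathcal{DD}}$ be at least $\rho>0$ for all $|\mathcal D|\le2\kappa$. If $\|\hat g^{\rm OR}\|_\infty<\lambda\min\{1,a\rho\}$ and $\hat m>\lambda(a+1/\rho)$, then $\Xi_\lambda^\kappa=\{\hat\beta^{\rm OR}\}$.*

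### 3.2. Oracle property

#### 3.2.1. Conditions and notations

Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm, and let $\rho_{\min}$ and $\rho_{\max}$ denote the extreme eigenvalues. We assume that there are positive constants $b_1,b_2,b_3$ for which the following conditions hold.

**(A1)** $\min\{\pi_0,\pi_1,\rho_{\min}(\Omega)\}\ge b_1$, $\max_j\Omega_{jj}\le b_2$, and $\|u^TX\|_{\psi_2}\le b_3(u^T\Omega u)^{1/2}$ for all $u$.

**(A2)** $p\ge n$ and $q\log p=o(n)$.

For normal classes with arbitrary covariances, the last part of (A1) follows from $\pi_c\ge b_1$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on the $b_i$, and all statements are for sufficiently large $n$. We write $u_n\gg v_n$ if $u_n/v_n\to\infty$, and $\epsilon_n=\sqrt{\log p/n}$. Since $\beta^{*T}\Omega\beta^*\le\mathrm{Var}(Y)$, we always have
$$\|\beta^*\|_2\lesssim1\quad\text{and}\quad m_{\mathcal S}\lesssim q^{-1/2}.\tag{3.2}$$

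Define the squared Mahalanobis radius, its standard deviation, and two population residuals by
$$R=X_{\mathcal S}^T\Omega_{\mathcal{SS}}^{-1}X_{\mathcal S},\qquad\tau=\mathrm{sd}(R),\qquad e=Y-X^T\beta^*,\qquad U_j=X_j-\Omega_{j\mathcal S}\Omega_{\mathcal{SS}}^{-1}X_{\mathcal S}.$$
Condition (A1) gives $\tau\lesssim q$. Let $\xi=(1,X_{\mathcal S}^T\Omega_{\mathcal{SS}}^{-1/2})^T$. By Lemma 2 in the Appendix, the equations
$$w=\frac1{1+\xi^TM\xi/n},\qquad M^{-1}=\mathbf E(w\xi\xi^T)\tag{3.3}$$
have a unique solution with $0\preceq M\preceq3I$. The weight $w$ is a population version of one minus the leverage. Set
$$(\alpha^{\rm W},\beta^{\rm W})=\arg\min_{\alpha,\ \beta_{\mathcal N}=0}\mathbf E\{w(Y-\alpha-X^T\beta)^2\},\qquad g^{\rm W}=\mathbf E\{wX(Y-\alpha^{\rm W}-X^T\beta^{\rm W})\},$$
and $m^{\rm W}=\min_{j\in\mathcal S}|\beta_j^{\rm W}|$.

#### 3.2.2. Upper bounds

The oracle estimator is centered at the solution of this weighted problem.

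**Theorem 1.** *Assume (A1) and (A2). There is a constant $K_0=K_0(b_1,b_2,b_3)$ such that, with probability tending to one,*
$$\|\hat\beta^{\rm OR}-\beta^{\rm W}\|_\infty+\|\hat g^{\rm OR}-g^{\rm W}\|_\infty\le K_0\epsilon_n.$$
*Moreover, $\|\beta^{\rm W}-\beta^*\|_2+\|g^{\rm W}\|_\infty\lesssim\tau/n$ and*
$$g_j^{\rm W}=-\mathbf E(RU_je)/n+O\{(q\tau+1)/n^2\},\qquad j\in\mathcal N.\tag{3.4}$$

**Theorem 2.** *Assume (A1), (A2), $\kappa\ge q$ and $\kappa\log p=o(n)$. There is a constant $K_1=K_1(a,b_1,b_2,b_3)$ such that, with probability tending to one, the following hold simultaneously for all $\lambda>0$ and all penalties satisfying (J).*

*(a) The oracle estimator is a local minimizer with support $\mathcal S$ if*
$$\|g^{\rm W}\|_\infty+K_0\epsilon_n<\lambda<(m^{\rm W}-K_0\epsilon_n)/a,$$
*and only if*
$$\|g^{\rm W}\|_\infty-K_0\epsilon_n\le\lambda\le(m^{\rm W}+K_0\epsilon_n)/a.$$

*(b) $\Xi_\lambda^\kappa=\{\hat\beta^{\rm OR}\}$ whenever $K_1(\epsilon_n+\tau/n)\le\lambda\le m_{\mathcal S}/K_1$.*

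**Corollary 1.** *If, in addition, both class distributions are log-concave, then Theorem 2(b) holds with $\tau$ replaced by $|\mathrm{tr}\{\Omega_{\mathcal{SS}}^{-1}(\Sigma_1-\Sigma_0)_{\mathcal{SS}}\}|$ and a larger $K_1$.*

**Remark 1.** (a) For normal classes with a common covariance, $m_{\mathcal S}\gg\lambda\gg\epsilon_n$ therefore suffices. Any example that needs the term $\tau/n$ must depart from this model.

(b) If $\mathbf E(e\mid X)=0$, as in a correctly specified regression, then $g^{\rm W}=0$ whatever the value of $\tau$. The extra term thus needs both a fluctuating radius and a nonlinear regression function.

(c) The term $\epsilon_n$ is necessary for every method (Kolar and Liu, 2015). Indeed, take equally likely classes $N(\pm\theta/2,I)$, where $\theta$ has $q$ nonzero entries equal to $\epsilon_n$ and the position of one of them is unknown. Then $m_{\mathcal S}\sim\epsilon_n$. The $p-q+1$ possible samples have pairwise Kullback–Leibler divergence $(\log p)/4$, so Fano's inequality gives a worst-case error probability of at least $3/4-o(1)$.

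### 3.3. Lower bounds

Let $s=2C-1$ be uniform on $\{-1,1\}$. Let $N_1,N_2,X_{q+2},\ldots,X_p$ be standard normal and $G\sim N(0,I_q)$, all independent of one another and of $s$. Take $\mathcal S=\{1,\ldots,q\}$. For a unit vector $v\in\mathbb R^q$ with positive entries and $\delta=\delta_n\in(0,1/2]$, put
$$T=(s+N_1)/\sqrt2,\qquad X_{\mathcal S}=Tv+\sqrt{1+\delta B}\,(I-vv^T)G,\qquad X_{q+1}=U.$$
We use two choices of $(U,B)$.

**Example 1.** Let $U=(sN_1+N_2)/\sqrt2$ and $B=s$. Both classes are normal, with unequal covariances.

**Example 2.** Let $U=N_2$ and $B=\mathrm{sign}(TU)$. The classes have the common covariance $\Sigma=I-\theta\theta^T/4$. Given $T=v^TX_{\mathcal S}$, the vector $X$ is independent of $C$, so the log odds equal $2\sqrt2\,T=X^T\Sigma^{-1}\theta$. Hence Fisher's rule is exactly the Bayes rule, and $X_{\mathcal N}$ adds no information about $C$.

In both examples, $\Omega=I$, $\beta^*_{\mathcal S}=\theta_{\mathcal S}=\sqrt2\,v$ and $\beta^*_{\mathcal N}=0$. Condition (A1) holds with absolute constants. The radius is $R=T^2+(1+\delta B)\chi^2_{q-1}$ with an independent chi-square variable, so $\tau=\delta q+O(\sqrt q)$ regardless of $v$.

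**Theorem 3.** *Consider either example, and assume (A2) and $\delta q\gg\sqrt{n\log p}$, so that $\tau\sim\delta q$ and $\tau/n\gg\epsilon_n$. There is $c_0=c_0(a)>0$ such that, for every sequence*
$$0<m\le c_0\min\{\tau/n,\ q^{-1/2}\},$$
*one can choose $v$ with $m_{\mathcal S}=m$ so that the following hold with probability tending to one.*

*(a) For every $\lambda>0$ and every penalty satisfying (J), $\hat\beta^{\rm OR}\notin\Xi_\lambda$. Also, $\mathcal S$ does not minimize the residual sum of squares among subsets of size $q$.*

*(b) If $\delta=1/2$, then for every $\lambda>0$ and every penalty satisfying (J), no local minimizer has support $\mathcal S$. Also, no LASSO solution has the sign vector of $\beta^*$.*

**Remark 2.** (a) The cap $q^{-1/2}$ is forced by (3.2). Varying $\delta$ produces every order of $\tau$ at which $\tau/n$ dominates $\epsilon_n$. Thus the rate in Theorem 2(b) is sharp in the worst case.

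(b) Suppose that (A1) and (A2) hold and that $m_{\mathcal S}$ has the largest possible order $q^{-1/2}$. If $q=o(n^{2/3})$, then $\epsilon_n+\tau/n=o(m_{\mathcal S})$, and the oracle property holds for a suitable $\lambda$. If $q\ge n^{2/3}$, then (A2) implies $q\gg\sqrt{n\log p}$, and Theorem 3 applies with $\delta=1/2$ and $m=c_0q^{-1/2}/3$. Over sub-Gaussian classes, the exponent $1/3$ can therefore be raised to $2/3$ and no further.

(c) The failure is simultaneous over $\lambda$ and the penalty, so no tuning criterion can repair it. In part (b) it covers global minimizers as well.

## 4. Selection beyond the barrier

The bias arises because an observation helps to fit its own residual. We avoid this by using a separate batch at each gradient step, a standard device (for example, Jain *et al.*, 2013). We combine it with decreasing thresholds (Xiao and Zhang, 2013) and multi-stage convex relaxation (Zhang, 2013). The batches grow geometrically toward the end and are reused at every stage, which avoids any logarithmic loss in the signal strength.

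Form the differences $\check x_i=(x_{2i}-x_{2i-1})/\sqrt2$ and $\check c_i=(c_{2i}-c_{2i-1})/\sqrt2$ for $i\le n/2$. Let $\gamma=\{1-b_1/(2b_2)\}^{1/2}$, and let $H$ be the least integer with $\gamma^H\le\epsilon_n$. Take disjoint batches of differences, of sizes
$$n_t=\left\lfloor n\{(1-\gamma)\gamma^{H-t}+1/H\}/4\right\rfloor,\qquad1\le t\le H.$$
Let $\hat\Omega_t$ and $\hat\theta_t$ be the averages of $\check x_i\check x_i^T$ and $\check x_i\check c_i$ over batch $t$. Put $\lambda_t=K_2\gamma^t$ for a constant $K_2$.

A *stage* with input set $\mathcal A$ starts at $\beta^0=0$ and computes, for $t=1,\ldots,H$,
$$z^t=\beta^{t-1}+\frac{\hat\theta_t-\hat\Omega_t\beta^{t-1}}{b_2},\qquad\beta_j^t=\begin{cases}z_j^t,&j\in\mathcal A,\\ \mathrm{sign}(z_j^t)(|z_j^t|-\lambda_t)_+,&j\notin\mathcal A.\end{cases}\tag{4.1}$$
Its output is $\{j:|\beta_j^H|>3\lambda_H/(1-\gamma)\}$. Start from the empty set and run $\lceil\log n\rceil$ stages, passing each output to the next stage. Call the last output $\hat{\mathcal S}$. The method takes $O(np\log n)$ operations. It uses the constants $b_i$, but neither $q$ nor $m_{\mathcal S}$.

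**Theorem 4.** *Assume (A1), (A2), $\rho_{\max}(\Omega)\le b_2$ and $q\log p\log n=o(n)$. There are constants $K_2,K_3$, depending only on the $b_i$, such that $m_{\mathcal S}\ge K_3\epsilon_n$ implies $\mathbf P(\hat{\mathcal S}=\mathcal S)\to1$.*

**Remark 3.** By Remark 1(c), this rate is minimax. The theorem covers both examples of Section 3.3. For instance, let $q=n^{2/3}$ and let $p$ be polynomial in $n$. Concave penalized LDA can fail with a signal of order $n^{-1/3}$, while a signal of order $\sqrt{\log n/n}$ suffices for $\hat{\mathcal S}$.

## 5. Concluding remarks

Under (A1) and (A2), the factor $q$ in the known signal requirement for concave penalized LDA can be replaced by an additive term $\tau/n$, and this term is unavoidable. It is negligible in the common-covariance normal model. Over sub-Gaussian classes, it limits the uniform guarantee to $o(n^{2/3})$ signal variables and makes the method suboptimal for selection by a power of $n$. Our uniqueness result concerns $\kappa$-sparse local minimizers, and our lower bounds concern selection rather than classification error. Whether the factor $\log n$ in the sparsity condition of Theorem 4 is needed remains open.

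## Appendix

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{L^k}$ for moment norms. A random vector is called sub-Gaussian if its projections on unit vectors have $\psi_2$-norm $O(1)$. We use three standard facts.

**(F1)** If $V,V'$ are sub-Gaussian vectors of dimension at most $d$, $t\ge1$ and $d+t\le n$, then the average of $n$ independent copies of $VV'^T$ is within $O(\sqrt{(d+t)/n})$ of its mean with probability at least $1-2\exp(-t)$. This is Bernstein's inequality with a net argument (Vershynin, 2018, Sections 2.8 and 4.6).

**(F2)** For such $V,V'$ and any random variable $f$, $\|\mathbf E(fVV'^T)\|\lesssim\|f\|_{L^2}$, by Hölder's inequality.

**(F3)** For martingale differences $D_i$ and $t\ge2$ (Pinelis, 1994, Theorem 4.1),
$$\Big\|\sum_iD_i\Big\|_{L^t}\lesssim\sqrt t\,\Big\|\sum_i\mathbf E_{i-1}D_i^2\Big\|_{L^{t/2}}^{1/2}+t\,\Big\|\max_i|D_i|\Big\|_{L^t}.$$

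The vector $\xi$ is sub-Gaussian of dimension $d=q+1$, with $\mathbf E\xi\xi^T=I$. In particular, $\|\xi\|^2$ has $L^8$-norm $O(d)$. For a sub-Gaussian response $y$, define the plain and weighted coefficients $\eta^0=\mathbf E(\xi y)$ and $\eta^{\rm W}=M\mathbf E(w\xi y)$.

**Lemma 2.** *Assume (A1) and (A2). Let $w_P=(1+\xi^TP\xi/n)^{-1}$ and $\Psi(P)=\{\mathbf E(w_P\xi\xi^T)\}^{-1}$. Then $\Psi$ maps $\mathcal M=\{P:0\preceq P\preceq3I\}$ into itself with Lipschitz constant at most $1/2$. Its fixed point $M$ and the weight $w=w_M$ satisfy*
$$\|1-w\|_{L^2}\lesssim d/n,\qquad\mathrm{sd}(w)+\|\eta^{\rm W}-\eta^0\|\lesssim\tau/n,\qquad\mathrm{sd}(w+R/n)\lesssim(d\tau+1)/n^2.$$

**Proof.** We have $\|w_P-w_{P'}\|_{L^2}\lesssim(d/n)\|P-P'\|$ and $w_0=1$. By (F2), $\Psi(P)=I+O(d/n)$ and the Lipschitz constant is $O(d/n)$. This proves the contraction property and the first bound.

Put $\omega=\mathbf Ew=1-O(d/n)$ and $\ell=\xi^TM\xi/n$. From $M^{-1}=\omega I+\mathbf E\{(w-\omega)\xi\xi^T\}$ we get $\|M-I/\omega\|\lesssim\mathrm{sd}(w)$. Since $\|\xi\|^2=R+1$,
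$$\mathrm{sd}\{\ell-R/(n\omega)\}\lesssim(d/n)\,\mathrm{sd}(w).$$
Also $\mathrm{sd}(w)\le\mathrm{sd}(\ell)$, because $w$ is a 1-Lipschitz function of $\ell$. As $d/n\to0$, it follows that
$$\mathrm{sd}(w)\le\mathrm{sd}(\ell)\lesssim\tau/n,\qquad\mathrm{sd}(\ell-R/n)\lesssim d\tau/n^2.$$
The identity $\eta^{\rm W}-\eta^0=M\mathbf E\{(w-\omega)\xi(y-\xi^T\eta^0)\}$ and (F2) complete the second bound.

Finally, $w+\ell=1+f(\ell)$ with $f(t)=t^2/(1+t)$ and $0\le f'(t)\le2t$. A net argument gives a number $\ell_0\lesssim d/n$ with $\mathbf P(\ell>\ell_0)\le\exp(-d)$. Truncating at $\ell_0$,
$$\mathrm{sd}\{f(\ell)\}\le2\ell_0\,\mathrm{sd}(\ell)+\|\ell\|_{L^8}^2\exp(-d/4)\lesssim(d\tau+1)/n^2.$$
Adding the bound on $\mathrm{sd}(\ell-R/n)$ finishes the proof. □

The proof of the next lemma uses the leave-one-out method of random matrix theory. Fixed-point equations like (3.3) appear there for inverse Gram matrices (Louart and Couillet, 2018; Niu *et al.*, 2025).

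**Lemma 3.** *Assume (A1) and (A2). Let $y,y'$ be sub-Gaussian variables, let $(\xi_i,y_i,y_i')$, $i\le n$, be independent copies of $(\xi,y,y')$, and let $\hat\eta$ be the least squares coefficient of $y_i$ on $\xi_i$. For each fixed unit vector $u$, with probability $1-O(p^{-2})$,*
$$|u^T(\hat\eta-\eta^{\rm W})|+\Big|\frac1n\sum_iy_i'(y_i-\xi_i^T\hat\eta)-\mathbf E\{wy'(y-\xi^T\eta^{\rm W})\}\Big|\lesssim\epsilon_n.$$

**Proof.** Put $t=2\log p$.

*Case 1: $d^2\le nt$.* Here $(d+t)/n\lesssim\epsilon_n$. Subtracting $\xi^T\eta^0$ from $y$ leaves the claim unchanged, so assume $\eta^0=0$. Lemma 2 and (F2) give $\|\eta^{\rm W}\|\lesssim\epsilon_n$, and show that the expectation in the claim is $\mathbf E(y'y)+O(\epsilon_n)$. Let $\bar v=\sum_i\xi_iy_i/n$. By (F1), with the stated probability, $\|\bar v\|\lesssim\sqrt{(d+t)/n}$, $\|\hat\eta-\bar v\|\lesssim(d+t)/n$, and
$$\frac1n\sum_iy_i'\xi_i^T\hat\eta=\mathbf E(y'\xi)^T\bar v+O\{(d+t)/n\}.$$
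The claim follows by applying (F1) to the three scalar averages $u^T\bar v$, $\mathbf E(y'\xi)^T\bar v$ and $\sum_iy_i'y_i/n$.

*Case 2: $d^2>nt$.* Since $dt\le n$, we now have $t^3\le n$. Define
$$A=I+\sum_i\xi_i\xi_i^T,\qquad\tilde\eta=A^{-1}\sum_i\xi_iy_i,\qquad M_i=n(A-\xi_i\xi_i^T)^{-1},\qquad w_i=(1+\xi_i^TM_i\xi_i/n)^{-1}.$$
Let $\eta_i$ be $\tilde\eta$ computed without observation $i$, and let $\eta_i'$ be its analogue for the response $y'$.

We always have $\|M_i\|\le n$. By (F1), $\|M_i\|\le2$ outside an event of probability $2\exp(-cn)$, for a constant $c>0$. As $n/t\ge n^{2/3}$, the $L^{2t}$-norm of $\|M_i\|$ is at most 3. Moreover, $\|\eta_i\|^2\le\|M_i\|\sum_{l\ne i}y_l^2/n$, and the last average has $L^{2t}$-norm $O(1)$ by Bernstein's inequality. The same holds for $\eta_i'$. Hence
$$\Gamma_i=1+\|M_i\|+\|\eta_i\|+\|\eta_i'\|$$
satisfies $\|\Gamma_i\|_{L^{2t}}\lesssim1$, and it is independent of observation $i$.

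First, we prove concentration of
$$F_1=nu^T\tilde\eta,\qquad F_2=\sum_ly_l'(y_l-\xi_l^T\tilde\eta),\qquad F_3=n^2u^TA^{-1}u.$$
Let $F^{(i)}$ be the value of $F$ when observation $i$ is deleted and the factors $n$ are kept. The Sherman–Morrison formula gives
$$\begin{aligned}F_1-F_1^{(i)}&=w_i(u^TM_i\xi_i)(y_i-\xi_i^T\eta_i),\\ F_2-F_2^{(i)}&=w_i(y_i'-\xi_i^T\eta_i')(y_i-\xi_i^T\eta_i),\\ F_3-F_3^{(i)}&=-w_i(u^TM_i\xi_i)^2.\end{aligned}$$
We have $0\le w_i\le1$, and given the other observations, each bracket has $\psi_2$-norm $O(\Gamma_i)$. The Doob martingale differences of $F$ are $D_i=(\mathbf E_i-\mathbf E_{i-1})(F-F^{(i)})$. Therefore $\|D_i\|_{L^t}\lesssim t$ and $\mathbf E_{i-1}D_i^2\lesssim\mathbf E_{i-1}\Gamma_i^4$. Since $n^{1/t}\lesssim1$, (F3) yields, for each of the three statistics,
$$\|F-\mathbf EF\|_{L^t}\lesssim\sqrt{nt}+t^2\lesssim n\epsilon_n.\tag{5.1}$$
The same estimates give $\|F-F^{(1)}\|_{L^2}\lesssim1$ and $\mathrm{sd}(F)\lesssim\sqrt n$. In particular, $\mathrm{sd}(u^TM_1u)=\mathrm{sd}(F_3^{(1)})/n\lesssim n^{-1/2}$, uniformly in $u$.

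Second, we identify the weight. The matrix $\bar M=\mathbf EM_1$ lies in $\mathcal M$. Conditioning on $\xi_1$ gives $\|w_1-w_{\bar M}(\xi_1)\|_{L^2}\lesssim n^{-1/2}$. Take expectations in the identity
$$I-A^{-1}=\frac1n\sum_iw_i\xi_i\xi_i^TM_i,$$
and replace $w_1$ by $w_{\bar M}(\xi_1)$ using the Cauchy–Schwarz inequality. Since $\|\mathbf EA^{-1}\|\le3/n$, we obtain $I=\Psi(\bar M)^{-1}\bar M+O(n^{-1/2})$. Thus $\|\bar M-\Psi(\bar M)\|\lesssim n^{-1/2}$. The contraction property gives $\|\bar M-M\|\lesssim n^{-1/2}$, and so $\|w_1-w(\xi_1)\|_{L^2}\lesssim n^{-1/2}$.

Third, we compute the means. Put $\bar\eta=\mathbf E\eta_1$. Since $y_1-\xi_1^T\tilde\eta=w_1(y_1-\xi_1^T\eta_1)$, the Cauchy–Schwarz inequality and independence give
$$\mathbf EF_2/n=\mathbf E\{wy'(y-\xi^T\bar\eta)\}+O(n^{-1/2}).\tag{5.2}$$
For the choice $y'=u^T\xi$, the normal equations give $F_2=u^T\tilde\eta$, whose mean is $O(1)$. Then (5.2) reads $u^TM^{-1}(\eta^{\rm W}-\bar\eta)=O(n^{-1/2})$, uniformly in $u$. Hence $\|\bar\eta-\eta^{\rm W}\|\lesssim n^{-1/2}$. Also $\mathbf EF_1/n=u^T\bar\eta+O(1/n)$. Together with (5.1), (5.2) and Markov's inequality, this proves the claim with $\tilde\eta$ in place of $\hat\eta$.

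Finally, $\hat\eta-\tilde\eta=(A-I)^{-1}\tilde\eta$. By (F1), with the stated probability, this vector has norm $O(1/n)$ and $\|\sum_iy_i'\xi_i/n\|\lesssim1$. So the claim holds for $\hat\eta$. □

**Proof of Lemma 1.** (a) Note that $\hat g^{\rm OR}_{\mathcal S}=0$. Under the strict inequalities, every sufficiently small $u$ satisfies
$$L_\lambda(\hat\beta^{\rm OR}+u)-L_\lambda(\hat\beta^{\rm OR})=u^T\hat\Omega u/2+\sum_{j\in\mathcal N}\{J_\lambda(|u_j|)-\hat g_j^{\rm OR}u_j\}\ge0,$$
because $J_\lambda(t)\ge\lambda t-t^2/(2a)$. The converse follows from (3.1).

(b) By (a), $\hat\beta^{\rm OR}\in\Xi_\lambda^\kappa$. Let $\beta\in\Xi_\lambda^\kappa$ and $u=\hat\beta^{\rm OR}-\beta$. Then
$$\rho\|u\|^2\le u^T\hat\Omega u=\sum_ju_j\{\hat g_j(\beta)-\hat g_j^{\rm OR}\}.$$
We show that each term with $u_j\ne0$ is less than $\rho u_j^2$, which forces $u=0$. For $j\in\mathcal S$, either $\hat g_j(\beta)=0$, or $|\beta_j|\le a\lambda$ and then $\rho|u_j|>\lambda\ge|\hat g_j(\beta)|$. For $j\in\mathcal N$, the term is at most $|u_j|\{|\hat g_j^{\rm OR}|-(\lambda-|u_j|/a)_+\}$, and we use $\rho t+(\lambda-t/a)_+\ge\lambda\min\{1,a\rho\}$. □

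**Proof of Theorem 1.** Apply Lemma 3 with $y=Y$ and $y'=X_j$. The coefficient of each signal variable is a linear function of $\hat\eta$ with norm at most $b_1^{-1/2}$. A union bound therefore controls all slopes and all residual covariances in the regression of $Y$ on $(1,X_{\mathcal S})$. Multiplying them by $\pi_0\pi_1/(\hat\pi_0\hat\pi_1)$, where $\hat\pi_c$ are the sample proportions, gives $\hat\beta^{\rm OR}$ and $\hat g^{\rm OR}$. This factor is $1+O(\epsilon_n)$ with probability tending to one, and the entries of $\beta^{\rm W}$ and $g^{\rm W}$ are bounded. The first assertion follows.

Lemma 2 gives $\|\beta^{\rm W}-\beta^*\|\lesssim\tau/n$. The weighted normal equations give $g^{\rm W}_{\mathcal S}=0$ and, for $j\in\mathcal N$,
$$g_j^{\rm W}=\mathbf E(wU_je)-\mathbf E(wU_j\xi)^T(\eta^{\rm W}-\eta^0).$$
Since $\mathbf E(U_je)=0$ and $\mathbf E(U_j\xi)=0$, we may center $w$ in both expectations. By (F2) and Lemma 2, the second term is $O(\tau^2/n^2)$. The first is $O(\tau/n)$ and equals $-\mathbf E(RU_je)/n+O\{\mathrm{sd}(w+R/n)\}$. As $\tau\lesssim q$, the remaining assertions follow. □

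**Proof of Theorem 2.** Apply (F1) with $t=3\kappa\log p$ to $(1,X_{\mathcal D}^T\Omega_{\mathcal{DD}}^{-1/2})^T$ for each set $\mathcal D$ of size $2\kappa$. With probability tending to one, all the sample second moment matrices are at least $I/2$. Taking Schur complements gives $\hat\Omega_{\mathcal{DD}}\succeq\Omega_{\mathcal{DD}}/2\succeq b_1I/2$. Part (a) now follows from Lemma 1(a) and Theorem 1. That theorem also gives
$$\|\hat g^{\rm OR}\|_\infty+|\hat m-m_{\mathcal S}|\lesssim\epsilon_n+\tau/n.$$
For large $K_1$, Lemma 1(b) therefore applies with $\rho=b_1/2$. □

**Proof of Corollary 1.** Klartag (2023) proved that a log-concave vector $V\in\mathbb R^q$ satisfies $\mathrm{Var}f(V)\lesssim\log(q+1)\|\mathrm{Cov}(V)\|\,\mathbf E\|\nabla f(V)\|^2$ for smooth $f$. Given $C=c$, the vector $\Omega_{\mathcal{SS}}^{-1/2}X_{\mathcal S}$ is log-concave, and its second moment matrix is at most $I/b_1$. Hence
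$$\mathrm{Var}(R\mid C=c)\lesssim q\log p,\qquad\mathbf E(R\mid C=c)=\mathrm{tr}\{\Omega_{\mathcal{SS}}^{-1}(\Sigma_c)_{\mathcal{SS}}\}+O(1).$$
Thus $\tau=\sqrt{\pi_0\pi_1}\,|\mathrm{tr}\{\Omega_{\mathcal{SS}}^{-1}(\Sigma_1-\Sigma_0)_{\mathcal{SS}}\}|+O(\sqrt{q\log p})$, and $\sqrt{q\log p}/n\le\epsilon_n$. □

**Proof of Theorem 3.** We work on events whose probabilities tend to one. In both examples, $e=s-N_1$, $U_{q+1}=U$ and $\mathbf E(Ue)=\mathbf E(T^2Ue)=0$. Hence $\mathbf E(RUe)=\delta(q-1)h$ with $h=\mathbf E(BUe)$. In Example 1, $h=-1/\sqrt2$. In Example 2, with $\Phi$ and $\phi$ the standard normal distribution function and density,
$$h=\mathbf E|N_2|\cdot\mathbf E\{\mathrm{sign}(s+N_1)(s-N_1)\}=\sqrt{2/\pi}\,\{2\Phi(1)-1-2\phi(1)\}>0.15.$$
Since $\epsilon_n=o(\tau/n)$ and $q=o(n)$, Theorem 1 gives
$$|\hat g_{q+1}^{\rm OR}|\ge\tau/(7n).\tag{5.3}$$
By (F1) with $t=q$, the leading $(q+1)\times(q+1)$ block of $\hat\Omega$ is $I+O(\sqrt{q/n})$. In particular, $\|\hat\Omega_{\mathcal{SS}}^{-1}-I\|\le K_4\sqrt{q/n}$ for an absolute constant $K_4\ge1$.

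We now choose $v$. Put
$$a'=\min\{a,1\},\qquad\bar m=c_0\min\{\tau/n,q^{-1/2}\},\qquad r=\lceil(2K_4/a')^2q^2/n\rceil,\qquad\mathcal I=\{1,\ldots,r\},$$
where $c_0\le1$ will be small. Then $r\to\infty$, $r=o(q)$ and $\epsilon_n=o(\bar m)$. Set $\beta_j^*=m$ on $\mathcal I$ and
$$\beta_j^*=\{(2-rm^2)/(q-r)\}^{1/2}\ge q^{-1/2}\quad\text{on }\mathcal S\setminus\mathcal I.$$
This defines the unit vector $v=\beta^*_{\mathcal S}/\sqrt2$. Since $q/n\le\sqrt r\,\epsilon_n$, Theorem 1 gives
$$\|\hat\beta_{\mathcal I}^{\rm OR}\|\le\sqrt r\,(m+K_0\epsilon_n)+O(q/n)\le2\bar m\sqrt r.\tag{5.4}$$

(a) By (5.4), some $k\in\mathcal I$ has $|\hat\beta_k^{\rm OR}|\le2c_0\tau/n$. Given labels from both classes, the inputs have a density, and each entry of $\hat\beta_{\mathcal S}^{\rm OR}$ is a nonzero rational function of them. So $\hat m>0$ almost surely. By (5.3), the necessary condition of Lemma 1(a) fails for every $\lambda$ if $c_0<a/14$.

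Next, modify $\hat\beta^{\rm OR}$ by setting entry $k$ to zero and entry $q+1$ to $\hat g_{q+1}^{\rm OR}$. The unpenalized loss changes by at most
$$-(\hat g_{q+1}^{\rm OR})^2+\tfrac34\{(\hat g_{q+1}^{\rm OR})^2+(\hat\beta_k^{\rm OR})^2\},$$
which is negative if $c_0\le1/28$. Thus another subset of size $q$ fits better than $\mathcal S$.

(b) Now $\tau\sim q/2$. Suppose that $\beta$ is a local minimizer with support $\mathcal S$, or a LASSO solution with the correct signs. Write $g=\hat g(\beta)$ and $\hat\zeta=\hat\Omega_{\mathcal{SS}}^{-1}\hat\Omega_{\mathcal S,q+1}$. In both cases $\|g\|_\infty\le\lambda$, and for the LASSO $g_{\mathcal S}=\lambda\mathbf 1$. We have
$$\hat\beta_{\mathcal S}^{\rm OR}-\beta_{\mathcal S}=\hat\Omega_{\mathcal{SS}}^{-1}g_{\mathcal S},\qquad g_{q+1}=\hat g_{q+1}^{\rm OR}+\hat\zeta^Tg_{\mathcal S}.\tag{5.5}$$

First, we show that $\lambda$ is small. For $k\in\mathcal S$, the optimality conditions give $|\beta_k+g_k|=|\beta_k|+|g_k|\ge a'\lambda$. By (5.5),
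$$\beta_{\mathcal S}+g_{\mathcal S}=\hat\beta_{\mathcal S}^{\rm OR}+(I-\hat\Omega_{\mathcal{SS}}^{-1})g_{\mathcal S}.$$
Taking norms over $\mathcal I$ and using (5.4),
$$a'\lambda\sqrt r\le2\bar m\sqrt r+K_4\lambda q/\sqrt n\le2\bar m\sqrt r+a'\lambda\sqrt r/2.$$
Hence $\lambda\le4\bar m/a'$. Take $c_0$ so small that this implies $\lambda\sqrt q\le\min\{1/8,1/(4a)\}$.

Second, for a penalty satisfying (J), we show that $\mathcal D=\{k\in\mathcal S:g_k\ne0\}$ is small. If $k\in\mathcal D\setminus\mathcal I$, then $|\beta_k|\le a\lambda$, so
$$|\beta_k^*-\beta_k^{\rm W}|+|\hat\beta_k^{\rm OR}-\beta_k|\ge q^{-1/2}-a\lambda-K_0\epsilon_n\ge q^{-1/2}/2.$$
Take norms over $\mathcal D\setminus\mathcal I$, and use Theorem 1 and (5.5):
$$|\mathcal D\setminus\mathcal I|^{1/2}\le O(q^{3/2}/n)+4\lambda\sqrt q\,|\mathcal D|^{1/2}\le o(\sqrt r)+|\mathcal D|^{1/2}/2.$$
Since $|\mathcal D|^{1/2}\le\sqrt r+|\mathcal D\setminus\mathcal I|^{1/2}$, we conclude that $|\mathcal D|\le5r$.

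Third, we show that $\hat\zeta^Tg_{\mathcal S}$ cannot cancel (5.3). Apply Lemmas 2 and 3 to the response $y=U$, for which $\eta^0=0$. They give a deterministic vector $\zeta$ and an absolute constant $K_5$ with
$$\|\zeta\|\le K_5\tau/n,\qquad\|\hat\zeta-\zeta\|_\infty\lesssim\epsilon_n,\qquad|\mathbf 1^T(\hat\zeta-\zeta)|\lesssim\sqrt q\,\epsilon_n.$$
Under (J), we obtain $|(\hat\zeta-\zeta)^Tg_{\mathcal S}|\lesssim r\lambda\epsilon_n\le r\epsilon_n/\sqrt q=o(q/n)$, because $\sqrt q\,\epsilon_n\to0$. For the LASSO, the same quantity is $O(\lambda\sqrt q\,\epsilon_n)=o(q/n)$. In both cases $|\zeta^Tg_{\mathcal S}|\le K_5\lambda\sqrt q\,\tau/n$. Therefore (5.3) and (5.5) give
$$\frac{\tau}{7n}\le\lambda+|\hat\zeta^Tg_{\mathcal S}|\le\left\{\frac{4(1+K_5)c_0}{a'}+o(1)\right\}\frac\tau n,$$
which is impossible for small $c_0$. None of the events used depends on $\lambda$, the penalty or $\beta$. □

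**Proof of Theorem 4.** Put $\beta^\circ=\pi_0\pi_1\beta^*$, so that $\mathbf E\hat\Omega_t=\Omega$ and $\mathbf E\hat\theta_t=\Omega\beta^\circ$. The batch sizes sum to at most $n/2$, and $H\lesssim\log n$. Uniformly in $t$,
$$\sqrt{\log p/n_t}\lesssim\gamma^t,\qquad q\log p/n_t\to0.$$

First, we study an oracle sequence that does not depend on $\mathcal A$. Let $\Pi$ be the coordinate projection onto $\mathcal S$. Define $\tilde z^0=0$ and
$$\tilde\beta^t=\Pi\tilde z^t,\qquad\tilde z^t=\tilde\beta^{t-1}+(\hat\theta_t-\hat\Omega_t\tilde\beta^{t-1})/b_2.$$
Then
$$\tilde z^t-\beta^\circ=Q(\tilde z^{t-1}-\beta^\circ)+\nu_t,\qquad Q=(I-\Omega/b_2)\Pi,\qquad\|Q\|\le\gamma^2.$$
Given the earlier batches, $b_2\nu_t$ is the centered average of $\check x_i(\check c_i-\check x_i^T\tilde\beta^{t-1})$ over batch $t$. By (F1) and a union bound, with probability tending to one,
$$|u^T\nu_t|\lesssim\|u\|(1+\|\tilde\beta^{t-1}\|)\sqrt{\log p/n_t}$$
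for all $t\le H$ and all rows $u^T$ of $I,Q,\ldots,Q^H$. The rows of $I$ give $\|\Pi\nu_t\|=o(1)(1+\|\tilde\beta^{t-1}\|)$, so $\|\tilde\beta^t-\beta^\circ\|\le1+\|\beta^\circ\|\lesssim1$ by induction. Unrolling the recursion,
$$\|\tilde z^t-\beta^\circ\|_\infty\lesssim\gamma^{2t}+\sum_{l\le t}\gamma^{2(t-l)}\gamma^l\lesssim\gamma^t.$$
Choose $K_2$ so that
$$\|\tilde z^t-\beta^\circ\|_\infty\le\lambda_t/2,\qquad t\le H.\tag{5.6}$$
Let $q'=\lfloor4q/(1-\gamma)^2\rfloor$. By (F1) and a union bound, we also have, with probability tending to one,
$$\|(I-\hat\Omega_t/b_2)_{\mathcal{DD}}\|\le\gamma^2,\qquad t\le H,\quad|\mathcal D|\le2q+2q'+1.\tag{5.7}$$
The rest of the proof is deterministic on (5.6) and (5.7), so it applies to data-dependent input sets.

Second, consider a stage with $k=|\mathcal A\triangle\mathcal S|\le q$. Let $\mathcal E_t=\mathrm{supp}(\beta^t)\setminus(\mathcal A\cup\mathcal S)$. We claim that
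$$|\mathcal E_t|\le q',\qquad\|\beta^t-\tilde\beta^t\|\le\lambda_t\sqrt k/(1-\gamma).\tag{5.8}$$
This holds at $t=0$. Assume it at $t-1$, and let $\mathcal D$ consist of $\mathcal A\cup\mathcal S\cup\mathcal E_{t-1}$ and at most $q'+1$ further indices. By (5.7),
$$\|(z^t-\tilde z^t)_{\mathcal D}\|\le\gamma^2\|\beta^{t-1}-\tilde\beta^{t-1}\|\le\gamma\lambda_t\sqrt k/(1-\gamma).\tag{5.9}$$
By (5.6), each $j\in\mathcal E_t$ has $|z_j^t-\tilde z_j^t|>\lambda_t/2$. Including $q'+1$ such indices in $\mathcal D$ would contradict (5.9). Thus $|\mathcal E_t|\le q'$, and we may take $\mathcal D\supseteq\mathcal E_t$.

The thresholding map in (4.1) is 1-Lipschitz in each coordinate. Applied to $\tilde z^t$, it returns a vector that differs from $\tilde\beta^t$ only on $\mathcal A\triangle\mathcal S$, and there by at most $\lambda_t$ per entry. So $\|\beta^t-\tilde\beta^t\|$ is at most the right side of (5.9) plus $\lambda_t\sqrt k$. This proves (5.8).

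Third, put $\Lambda=\lambda_H/(1-\gamma)\lesssim\epsilon_n$, and choose $K_3$ so that $\min_{j\in\mathcal S}|\beta_j^\circ|\ge6\Lambda$. Then $|\tilde\beta_j^H|\ge5\Lambda$ on $\mathcal S$ and $\tilde\beta_j^H=0$ on $\mathcal N$. Every index that the stage classifies wrongly therefore has $|\beta_j^H-\tilde\beta_j^H|\ge2\Lambda$. By (5.8), there are at most $k/4$ such indices. The first stage has $k=q<n$, so no error remains after $\lceil\log n\rceil$ stages. □
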